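# The Minimax Rate for the Polarization Parameter of a Coevolving Dot Product Graph Jumps at Dimension $n^{1/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Sussman estimate the forces in their attractor-based coevolving dot product random graph model (ABCDPRGM) with the latent dimension $p$ held fixed. We determine what is possible when $p$ grows with the number of nodes $n$. We consider two snapshots of two separated groups of comparable size, with bounded Dirichlet parameters, bounded coefficients, and a net force bounded away from zero. The target is the between-group coefficient. The concentration parameter is unknown, while the other coefficients and the initial law are known.

For $p$ above a constant, the minimax error from the graphs has order $\sqrt{p/n}$ when $p\le cn^{1/3}$, as it does when the latent positions are observed. It has order $\min\{1,p^{5/2}/n\}$ when $p\ge Cn^{1/3}$. Multiplying the dimension by a constant therefore raises the error from $n^{-1/3}$ to $n^{-1/6}$, and consistency ends at $p\asymp n^{2/5}$. The same jump occurs for the magnitude of the net force when all coefficients and the initial law are unknown. We also give an example past the jump in which attraction and repulsion are asymptotically indistinguishable.

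## 1 Introduction

Inference in latent space network models often has two stages: embed the graph, then treat the embedding as data. For the random dot product graph (RDPG) of fixed dimension, this can lose nothing to first order [2, 3]. Building on the attractor model of Zhu et al. [16], Yang and Sussman [15] brought this approach to flocking and polarization. They showed, under regularity conditions, that an embedding aligned by an oracle reproduces the maximum likelihood estimate based on the true positions up to $O_P(n^{-1/2}\log^2 n)$. Their theory fixes $p$, and their data analysis has no clear choice of it.

This paper asks how large $p$ can be before the graphs stop being a substitute for the positions. In the setting of the abstract the answer is $p\asymp n^{1/3}$, and the failure is abrupt. Up to a small multiple of $n^{1/3}$, an estimator that needs no alignment attains the oracle rate. Past a large multiple, every estimator loses a power of $n$.

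Earlier lower bounds concern other quantities. Yan and Levin [14] bound the error in the latent positions. Hayes and Levin [8] show that peer effects can be inestimable because neighborhood averages become collinear. That is not the obstruction here, since our parameter remains estimable from the positions. Dalla Riva [5] gives Cramér–Rao bounds for RDPGs with polynomial dynamics.

The closest work in growing dimension compares geometric graphs with Erdős–Rényi graphs [4, 10]. In particular, Mao, Wu and Xu [11] find the critical dimensions for detection and for latent recovery with spherical positions and smooth kernels. A minimax rate needs a different estimate: the distance between two nearby models, each of which may be far from Erdős–Rényi. We obtain it by splitting the Dirichlet score over pairs of coordinates. Each pair gives an exactly rank-one problem with a bounded spike.

Section 2 defines the model. Section 3 describes the lower bound method and the estimators. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the appendices.

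## 2 The Dynamic Model and Related Definitions

| Notation | Definition |
|---|---|
| $d$ | $p+1$ |
| $\lvert x\rvert,\ \lvert x\rvert_1$ | Euclidean and $\ell^1$ norms of a vector |
| $\Vert K\Vert,\ \Vert K\Vert_F$ | Operator and Frobenius norms of a matrix |
| $\Vert X\Vert_r$ | $L^r$ norm of a random variable |
| $\mathrm{TV}$ | Total variation distance |
| $M$ | A fixed constant, at least $2$ |
| $c,\ C$ | Positive constants depending only on $M$, which may change between lines |

We use one step of the model in [15]. Every node has a known group label. At time $t\in\{0,1\}$, node $i$ has a probability vector $Z^*_{i,t}\in\mathbb R^d$, whose first $p$ coordinates form its latent position $Z_{i,t}$. Given the positions, the edges $Y_{ij,t}$, $i<j$, are independent $\mathrm{Ber}(Z_{i,t}^TZ_{j,t})$ variables.

The attractor $A^{w*}_i$ is the average of $Z^*_{j,0}$ over the time-$0$ neighbors of $i$ in its own group. The attractor $A_i^{b*}$ is the average over its other neighbors. As in [15], an empty average is $(0,\dots,0,1)$. Given time $0$, the new positions are independent, with

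$$Z^*_{i,1}\sim\mathrm{Dir}\big(\exp\{\beta_1Z^*_{i,0}+\beta_2A_i^{w*}+\beta_3A_i^{b*}+\beta_4\}\big).$$

Thus $\beta_3$ measures attraction or repulsion between groups, and $\beta_4$ is a nuisance concentration parameter. We call $\gamma=\beta_1+\beta_2-\beta_3$ the *net force*.

We use two assumptions.

**(A1)** There are at least two groups, each with at least $n/M$ nodes. The $Z^*_{i,0}\sim\mathrm{Dir}(a_i)$ are independent, with $a_i\in[1/M,M]^d$. Also $\beta\in[-M,M]^4$.

**(A2)** There are exactly two groups, and $a_i=a^{(g)}$ for all $i$ in group $g$. Let $\mu_g=a^{(g)}/|a^{(g)}|_1$, and let $\nu$ consist of the first $p$ coordinates of $\mu_1-\mu_2$. Then $|\nu|^2\ge1/(Mp)$.

Under (A1) we always have $|\nu|^2\le C/p$, so (A2) asks for separation of the natural order.

Throughout, $n\ge n_0$ and $p\ge p_0$, where $n_0,p_0$ depend only on $M$. All $O$ and $O_P$ statements are uniform over the models and dimensions under discussion. "With high probability" means with probability tending to one, with the same uniformity.

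**Definition 1.** Fix the initial law, the coefficients $\beta_1,\beta_2$, and closed intervals $I,J\subset[-M,M]$ of length at least $1/M$. Suppose that $|\gamma|\ge1/M$ for all $\beta_3\in I$. The *minimax error* is

$$R=\inf\Big\{\epsilon>0:\ \inf_{\widehat\beta_3}\ \sup_{(\beta_3,\beta_4)\in I\times J}P_\beta\big(|\widehat\beta_3-\beta_3|>\epsilon\big)\le\tfrac14\Big\}.$$

We write $R_Y$ when the estimator sees $(Y_0,Y_1)$, and $R_Z$ when it also sees $(Z_0,Z_1)$.

## 3 Methodology

### 3.1 Bounding the Information in a Graph

Call $\alpha\in\mathbb R^{n\times d}$ *bounded* if its entries lie in $[e^{-7M},e^{7M}]$. Draw independent $z_i\sim\mathrm{Dir}(\alpha_i)$, and then a graph $Y$ with edge probabilities $P_{ij}=\sum_{k\le p}z_{ik}z_{jk}$. Denote the law of $Y$ by $\mathbb Q_\alpha$. For $x\in\mathbb R^{n\times d}$, define

$$L_{ik}=\log z_{ik}-E\log z_{ik},\qquad S(x)=\sum_{i,k}x_{ik}L_{ik},\qquad \mathcal N_\alpha(x)=E\big|E[S(x)\mid Y]\big|.$$

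The map $\mathcal N_\alpha$ is a seminorm. Along a smooth path $\alpha(t)$, the score of the positions is $S(\dot\alpha)$, so $\frac{\mathrm d}{\mathrm dt}E\phi(Y)=E[\phi(Y)S(\dot\alpha)]$. Hence

$$\mathrm{TV}(\mathbb Q_{\alpha(0)},\mathbb Q_{\alpha(1)})\le\int_0^1\mathcal N_{\alpha(t)}(\dot\alpha(t))\,\mathrm dt.\tag{1}$$

With $\bar x_i=p^{-1}\sum_{k\le p}x_{ik}$, we split the score as

$$S(x)=\frac1p\sum_{k<l\le p}\sum_i(x_{ik}-x_{il})(L_{ik}-L_{il})+\sum_i\Big(\bar x_i\sum_{k\le p}L_{ik}+x_{id}L_{id}\Big).\tag{2}$$

For the term indexed by $(k,l)$, we reveal everything except how each node divides the mass $z_{ik}+z_{il}$. What remains hidden is a rank-one perturbation of the edge probabilities, and it is weak when $p^3\ge Cn$. We treat it by the second moment method for spiked models [12], using an expansion in paths and cycles of the kind used for spin systems at high temperature [1, 6]. The last sum in (2) is handled by integration by parts.

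### 3.2 Estimating the Net Force

One step multiplies the difference of the group means by approximately $\gamma/d$ (Lemma 6). The length of this difference is invariant under rotations, so it can be estimated without alignment.

Under (A2), divide each group as evenly as possible among four fixed blocks $V_1,\dots,V_4$. Let $w_s\in\mathbb R^{V_s}$ be the contrast that averages over the group-$1$ nodes of $V_s$ and subtracts the average over its group-$2$ nodes. Then $|w_s|_1=2$ and $|w_s|^2\le C/n$. Write $Y_t^{rs}$ for the $V_r\times V_s$ block of $Y_t$. The *counting estimator* of the squared distance between the group means at time $t$ is

$$\widehat\Delta_t=w_3^TY_t^{34}w_4.$$

Let the columns of $U_1$ and $U_2$ be the top $p$ left singular vectors of $Y_1^{14}$ and $Y_1^{23}$, respectively. The *spectral estimator* is

$$\widetilde\Delta_1=\big(U_2^TY_1^{24}w_4\big)^T\big(U_1^TY_1^{12}U_2\big)^{-1}\big(U_1^TY_1^{13}w_3\big).$$

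This is a sample-split form of the skeleton identity for low-rank matrices [7]. Finally, with $c_0$ the constant from Lemma 8, put

$$\widehat\tau=\begin{cases}d\,|\widetilde\Delta_1/\widehat\Delta_0|^{1/2},&p\le c_0n^{1/3},\\[2pt] d\,|\widehat\Delta_1/\widehat\Delta_0|^{1/2},&p>c_0n^{1/3}.\end{cases}$$

Any undefined expression is set to zero. The statistic $\widehat\tau$ uses only the graphs, the labels, $p$ and $c_0$.

## 4 Main Results

The constants $0<c_0<1<C_0$ below depend only on $M$.

### 4.1 The minimax rate jumps

**Theorem 1.** *Assume (A1) and (A2). In the setting of Definition 1, $R_Z\asymp\sqrt{p/n}$ for $p\le\sqrt n$, whereas*

$$R_Y\asymp\begin{cases}\sqrt{p/n},&p\le c_0n^{1/3},\\[2pt] \min\{1,\ p^{5/2}/n\},&p\ge C_0n^{1/3}.\end{cases}$$

*The implied constants depend only on $M$. Moreover, $R_Y\to0$ if and only if $p=o(n^{2/5})$.*

The two formulas for $R_Y$ do not meet.

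| Dimension $p$ | Order of $R_Z$ | Order of $R_Y$ |
|---|---|---|
| $c_0n^{1/3}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| $C_0n^{1/3}$ | $n^{-1/3}$ | $n^{-1/6}$ |
| $n^{2/5}$ | $n^{-3/10}$ | $1$ |

### 4.2 The lower bound holds for all three forces

The lower bound does not need (A2), and it holds even when the initial positions are revealed. Put $b(\beta)=\beta_4+(\beta_1+\beta_2+\beta_3)/d$. Let $\mathbb P_\beta$ be the law of $(Z_0,Y_0,Y_1)$, and let $\mathbb P^Z_\beta$ be the law of $(Z_0,Y_0,Z_1,Y_1)$.

**Theorem 2.** *Let $\beta,\beta'\in[-M,M]^4$ satisfy $b(\beta)=b(\beta')$.*

1. *Under (A1), if $p\le n^{3/4}$, then $\mathrm{TV}(\mathbb P^Z_\beta,\mathbb P^Z_{\beta'})\le C|\beta-\beta'|\sqrt{n/p}$.*
2. *Under (A1), if $C_0n^{1/3}\le p\le n^{3/4}$, then $\mathrm{TV}(\mathbb P_\beta,\mathbb P_{\beta'})\le C|\beta-\beta'|\,np^{-5/2}$.*
3. *For arbitrary groups and an arbitrary law of $Z_0$, $\mathrm{TV}(\mathbb P_\beta,\mathbb P_{\beta'})\le C|\beta-\beta'|\,np^{-3/2}$.*

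By part 3, no initial configuration makes the forces estimable from two graphs once $p\gg n^{2/3}$.

### 4.3 The jump persists when all coefficients are unknown

**Theorem 3.** *Assume (A1), (A2) and $|\gamma|\ge1/M$. Then*

$$\widehat\tau-|\gamma|=\begin{cases}O_P\big(\sqrt{p/n}+1/p\big),&p\le c_0n^{1/3},\\[2pt] O_P\big(p^{5/2}/n\big),&c_0n^{1/3}<p\le\sqrt n.\end{cases}$$

In Definition 1, estimating $\beta_3$ is equivalent to estimating $|\gamma|$, so the lower bounds of Theorem 1 apply to this larger problem too. With $\beta$ and the initial law both unknown, the minimax error for $|\gamma|$ thus has order $n^{-1/3}$ at $p=\lfloor c_0n^{1/3}\rfloor$. It has order $\min\{1,p^{5/2}/n\}$ for $p\ge C_0n^{1/3}$.

### 4.4 Attraction and repulsion can be indistinguishable

Yang and Sussman point out that the embeddings at the two times must use the same ordering of coordinates. Past the jump, this ambiguity can hide the sign of $\beta_3$.

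**Theorem 4.** *Let $p$ be even, with $C_0n^{1/3}\le p\le\sqrt n$, and let $s\in\{\pm1\}^p$ have sum zero. Take two groups, each with at least $n/M$ nodes, and set*

$$a^{(1)}=(\mathbf 1_p+s/2,\ 1),\qquad a^{(2)}=(\mathbf 1_p-s/2,\ 1).$$

*For $\theta\in[1/M,M]$ and $|b|\le M-1$, let $\beta^\pm=(0,0,\pm\theta,\ b\mp\theta/d)$. Then*

$$\mathrm{TV}(\mathbb P_{\beta^+},\mathbb P_{\beta^-})\le Cn^{-1/6}.$$

*A test based on $Z_1$ distinguishes $\beta^+$ from $\beta^-$ with high probability.*

This example satisfies (A1) and (A2). When also $p=o(n^{2/5})$, the graphs determine the strength $\theta$ consistently by Theorem 3, yet no test of its direction is asymptotically better than a coin toss.

## 5 Discussion

The location of the jump has a simple explanation. The signal eigenvalues used by the spectral estimator have scale $n/p^2$, and the noise has scale $\sqrt{n/p}$. These agree at $p\asymp n^{1/3}$. Below this dimension, projecting onto an estimated signal space removes enough edge noise to reach the oracle rate. Above it, Theorem 1 shows that no procedure improves on counting edges within and between the groups by more than a constant factor.

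The results have several limits. They concern two snapshots and coefficients that do not grow with $p$, and the lower bound uses the fact that $\beta_4$ is unknown. We do not determine the rate between $c_0n^{1/3}$ and $C_0n^{1/3}$. We also do not claim that the term $1/p$ in Theorem 3 is necessary, or that $n^{1/3}$ is the smallest dimension at which the sign can be lost.

## Appendix A: Proof of Main Results

### A.1 Theorem 2

Write $(X_i^1,X_i^2,X_i^3)=(Z^*_{i,0},A_i^{w*},A_i^{b*})$. The time-$1$ parameters are $\alpha=e^{b+u}$, where $b=b(\beta)$ and

$$u_{ik}=\sum_{r=1}^3\beta_r\,(X^r_{ik}-1/d).\tag{3}$$

Define $u'$ from $\beta'$ in the same way. Both arrays have zero row sums and entries bounded by $3M$, and $|b|\le4M$. The law of $(Z_0,Y_0)$ does not depend on $\beta$, so each distance in the theorem is the expectation of the corresponding conditional distance. Use the path $\alpha(t)=e^{b+u+t(u'-u)}$, for which $|\dot\alpha_{ik}|\le C|u'_{ik}-u_{ik}|$.

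In parts 1 and 2, Lemma 2 gives

$$\|u_{ik}\|_8+\|u'_{ik}\|_8\le C/p,\qquad\|u'_{ik}-u_{ik}\|_4\le C|\beta-\beta'|/p.$$

Part 2 is then Lemma 5. For part 1, the argument for (1) applies with $E|S(\dot\alpha)|$ in place of $\mathcal N$. By Lemma 1(d), its expectation is at most $C(nd)^{1/2}|\beta-\beta'|/p$.

For part 3, each $X_i^r$ is a probability vector, so $|\dot\alpha_i|_1\le C|\beta-\beta'|$. Apply (1) and Lemma 3. ∎

### A.2 Theorem 3

Let $\delta$ and $\tau=d|\delta|/|\nu|$ be as in Lemma 6. Since $|\gamma|\ge1/M$, that lemma gives $|\delta|^2\asymp p^{-3}$. Put $\rho=\sqrt{p/n}$ if $p\le c_0n^{1/3}$, and $\rho=p^{5/2}/n$ otherwise. In both cases $\rho\ge\sqrt{p/n}$.

By Lemmas 7 and 8, the numerator in the definition of $\widehat\tau$ is $|\delta|^2(1+O_P(\rho))$, and the denominator is $|\nu|^2(1+O_P(\sqrt{p/n}))$. Therefore

$$\widehat\tau-\tau=O_P(\rho).\tag{4}$$

Finally, $\tau=|\gamma|+O(1/p)$, and $1/p\le Cp^{5/2}/n$ when $p>c_0n^{1/3}$. ∎

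### A.3 Theorem 1

**Upper bounds.** Let $p\le\sqrt n$. In Definition 1, $\tau$ is a known function of $\beta_3$ that does not involve $\beta_4$. By Lemma 6, its derivative has constant sign and absolute value at least $1/2$ on $I$. Choose $\widehat\beta_3\in I$ to minimize $|\tau(\widehat\beta_3)-\widehat\tau|$. Then $|\widehat\beta_3-\beta_3|\le4|\widehat\tau-\tau(\beta_3)|$, so (4) gives $R_Y\le C\rho$.

When the positions are observed, replace $\widehat\tau$ by $d|v_3^Tv_4|^{1/2}/|\nu|$, with $v_s$ as in Lemma 7. That lemma gives $R_Z\le C\sqrt{p/n}$. For every $p$ we also have $R_Y\le2M$.

**Lower bounds.** For $0<h\le1/M$, compare $(\beta_3,\beta_4)=(\min I,\max J)$ with $(\min I+h,\ \max J-h/d)$. These points have the same value of $b$. If the two laws of the data are within $1/4$ in total variation, every estimator errs by more than $h/3$ with probability at least $3/8$ under one of them. The minimax error is then at least $h/3$.

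For $p\le\sqrt n$, part 1 of Theorem 2 allows $h=c\sqrt{p/n}$. This bounds $R_Z$, and hence $R_Y$. For $C_0n^{1/3}\le p\le n^{3/4}$, part 2 allows $h=c\min\{1,p^{5/2}/n\}$. For $p>n^{3/4}$, part 3 allows $h=c$.

The consistency statement follows, because $R_Y\le C\rho$ also holds between $c_0n^{1/3}$ and $C_0n^{1/3}$. ∎

### A.4 Theorem 4

Here $b(\beta^\pm)=b$, and (3) becomes $u^\pm_{ik}=\pm\theta(A^{b*}_{ik}-1/d)$. Define deterministic arrays $\bar u^\pm$ by replacing $A_i^{b*}$ with the mean $\mu_{g'}$ of the group not containing $i$. By Lemma 2, Lemma 5 applies to $u^\pm$ and $\bar u^\pm$ with $\varepsilon=C(\sqrt{p/n}+1/p)$. Thus

$$E\,\mathrm{TV}\big(\mathbb Q_{\exp(b+u^\pm)},\mathbb Q_{\exp(b+\bar u^\pm)}\big)\le C\big(\sqrt n\,p^{-2}+np^{-7/2}\big)\le Cn^{-1/6}.$$

Every row of $\bar u^+$ is a multiple of $(s,0)$, and $\bar u^-=-\bar u^+$. A permutation of the first $p$ coordinates that sends $s$ to $-s$ therefore sends $\bar u^+$ to $\bar u^-$. It preserves all dot products, so $\mathbb Q_{\exp(b+\bar u^+)}=\mathbb Q_{\exp(b+\bar u^-)}$. The triangle inequality proves the bound.

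Lemmas 6 and 7 give $d\,\nu^Tv_3/|\nu|^2=\gamma+O(1/p)+O_P(\sqrt{p/n})$. Since $\gamma=\mp\theta$ under $\beta^\pm$, the sign of $\nu^Tv_3$ is the required test. ∎

## Appendix B: Supporting Lemmas

### B.1 Moment Bounds

In the setting of Section 3.1, write $z_{ik}=G_{ik}/T_i$, where the $G_{ik}\sim\mathrm{Gamma}(\alpha_{ik})$ are independent and $T_i=\sum_kG_{ik}$. The total $T_i$ is independent of $z_i$. With $\psi$ the digamma function, it follows that

$$L_{ik}=E[\log G_{ik}-\psi(\alpha_{ik})\mid z_1,\dots,z_n].\tag{5}$$

**Lemma 1.** *Let $\alpha$ be bounded, $i\ne j$, and $1\le r\le32$.*

*(a) $\|z_{ik}\|_r$, $\|T_i^{-1}\|_r$ and $\|P_{ij}\|_r$ are at most $C/p$.*

*(b) If $\mathcal I\subset\{1,\dots,p\}$ has at least $p/2$ elements and $\sigma$ permutes $\mathcal I$, then $\|(\sum_{k\in \mathcal I}z_{ik}z_{j\sigma(k)})^{-1}\|_r\le Cp$. In particular, $\|(P_{ij}(1-P_{ij}))^{-1}\|_r\le Cp$.*

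*(c) $Ez_iz_i^T\succeq cp^{-2}I_d$ and $\mathrm{Cov}(z_i)\preceq Cp^{-2}I_d$.*

*(d) $ES(x)^2\le C\sum_{i,k}x_{ik}^2$.*

*Proof.* Part (a) follows from the Beta and Gamma moment formulas and the triangle inequality.

For (b), let $m=|\mathcal I|$. By the arithmetic–geometric mean inequality, the reciprocal is at most

$$\frac{T_iT_j}{m}\prod_{k\in \mathcal I}(G_{ik}G_{j\sigma(k)})^{-1/m}.$$

With $\eta=e^{-7M}/2$ and $p$ large, Jensen's inequality gives $EG_{ik}^{-2r/m}\le(EG_{ik}^{-\eta})^{2r/(m\eta)}\le C^{1/m}$. The product therefore has bounded $L^{2r}$ norm, while $\|T_iT_j\|_{2r}\le Cp^2$. Hölder's inequality proves the first claim. For the second, $P_{ij}$ dominates the sum with $\sigma$ the identity, and $1-P_{ij}$ dominates the sum with $\sigma$ a cyclic shift. Now use $1/(P(1-P))=1/P+1/(1-P)$.

For (c), put $a=|\alpha_i|_1\asymp p$. Then $a(a+1)Ez_iz_i^T=\mathrm{diag}(\alpha_i)+\alpha_i\alpha_i^T$ and $a(a+1)\mathrm{Cov}(z_i)=\mathrm{diag}(\alpha_i)-\alpha_i\alpha_i^T/a$.

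For (d), equation (5) and Jensen's inequality give $ES(x)^2\le\sum x_{ik}^2\psi'(\alpha_{ik})$. ∎

Under (A2), define a probability vector $\bar A_g(z)\in\mathbb R^d$ for each latent position $z$ by

$$\bar A_g(z)=\frac{a^{(g)}+\zeta_g(z)}{|a^{(g)}|_1+1},\qquad\zeta_g(z)_k=\frac{a_k^{(g)}z_k}{\sum_{l\le p}a_l^{(g)}z_l}\quad(k\le p),\qquad\zeta_g(z)_d=0.$$

**Lemma 2.** *Assume (A1) and $p\le n^{3/4}$. Every coordinate of $Z^*_{i,0}$, $A_i^{w*}$ and $A_i^{b*}$ has $L^8$ norm at most $C/p$. If (A2) also holds and $A$ is the attractor of $i$ that averages over group $g$, then*

$$\|A_k-\bar A_g(Z_{i,0})_k\|_4\le C(np)^{-1/2},\qquad\|\bar A_g(Z_{i,0})_k-\mu_{gk}\|_8\le Cp^{-2}.$$

*Proof.* Lemma 1(a) covers $Z^*_{i,0}$. Let $A$ be either attractor, let $D$ be the number of neighbors in its average, and condition on $z=Z_{i,0}$. At least $cn$ nodes are eligible. They are neighbors independently, each with probability at least $c|z|_1/p$.

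With $\lambda=cn|z|_1/p$, Chernoff's bound gives $P(D\le\lambda\mid z)\le e^{-\lambda/4}$. Hence $E[(1+D)^{-r}\mid z]\le C\lambda^{-r}$ for $r\le32$. The variable $|z|_1$ is Beta with first parameter at least $p/M$ and second at most $M$, so its negative moments of these orders are bounded. Therefore

$$E(1+D)^{-r}\le C(p/n)^r,\qquad P(D=0)\le C(p/n)^{32}\le Cn^{-8}.$$

The event $D=0$ is thus negligible in both bounds on $A$.

Given $z$ and the neighbor set, the neighbors' positions are independent, with their original laws tilted by $z^TZ_{j,0}$. Under this tilt, the eighth moment of a coordinate is

$$\frac{\sum_{l\le p}z_l\,E[(Z^*_{jk,0})^8Z_{jl,0}]}{\sum_{l\le p}z_l\,EZ_{jl,0}}\le Cp^{-8}.$$

Jensen's inequality gives $\|A_k\|_8\le C/p$.

Under (A2), the tilted laws are identical, and the second moment formula in the proof of Lemma 1(c) shows that their mean is $\bar A_g(z)$. The conditional fourth central moment of $A_k$ is at most $Cp^{-4}D^{-2}$. Its expectation on $\{D\ge1\}$ is at most $C(np)^{-2}$. Finally, $\bar A_g-\mu_g=(\zeta_g-\mu_g)/(|a^{(g)}|_1+1)$, and $\zeta_g(z)_k\le M^2z_k/|z|_1$ has $L^8$ norm at most $C/p$. ∎

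### B.2 Lemmas for the Lower Bounds

**Lemma 3.** *For bounded $\alpha$ and any $x$,*

$$\mathcal N_\alpha(x)\le C\sqrt n\,p^{-3/2}\Big(\sum_i|x_i|_1^2\Big)^{1/2}.$$

*Proof.* For the $\mathrm{Gamma}(a)$ density $f_a$, define

$$\chi_a(y)=\frac1{f_a(y)}\int_y^\infty(\log t-\psi(a))f_a(t)\,\mathrm dt.$$

The integral over $(0,\infty)$ vanishes. For $y\le1$, integrating over $(0,y)$ instead gives $|\chi_a(y)|\le Cy(1+|\log y|)$. For $y\ge1$,

$$\chi_a(y)=\int_0^\infty(\log(y+t)-\psi(a))(1+t/y)^{a-1}e^{-t}\,\mathrm dt.$$

In both cases $|\chi_a(y)|\le C(1+y)$, uniformly for $a\in[e^{-7M},e^{7M}]$.

Let $|\phi|\le1$ and $\Phi(G)=E[\phi(Y)\mid G]$. Use (5) and integrate by parts in each $G_{ik}$. There are no boundary terms, because $\chi_af_a$ vanishes at $0$ and $\infty$. We obtain

$$E[\phi(Y)S(x)]=E\sum_{i,k}x_{ik}\chi_{\alpha_{ik}}(G_{ik})\frac{\partial\Phi}{\partial G_{ik}}=E\Big[\phi(Y)\sum_{i<j}(W_{ij}+W_{ji})\frac{Y_{ij}-P_{ij}}{P_{ij}(1-P_{ij})}\Big],$$

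where

$$W_{ij}=\sum_kx_{ik}\,\chi_{\alpha_{ik}}(G_{ik})\,\frac{z_{jk}\mathbf 1_{k\le p}-P_{ij}}{T_i}.$$

Lemma 1(a) and Hölder's inequality give $\|W_{ij}\|_4\le C|x_i|_1p^{-2}$. The edges are independent given $G$, so Lemma 1(b) yields

$$\big(E[\phi(Y)S(x)]\big)^2\le\sum_{i<j}E\frac{(W_{ij}+W_{ji})^2}{P_{ij}(1-P_{ij})}\le Cnp^{-3}\sum_i|x_i|_1^2.$$

Take the supremum over $\phi$. ∎

The next lemma is the main step of the lower bound.

**Lemma 4.** *Let $\alpha$ be bounded and $p\ge C_0n^{1/3}$. Fix $k<l\le p$ and $y\in\mathbb R^n$, and put*

$$S=\sum_iy_i(L_{ik}-L_{il}),\qquad h_i=\Big(\frac{\alpha_{ik}-\alpha_{il}}{\alpha_{ik}+\alpha_{il}}\Big)^2.$$

*Then*

$$E\big|E[S\mid Y]\big|\le C|y|\Big\{\big(\sqrt n\,p^{-3}|h|\big)^{1/2}+\sqrt n\,p^{-3}+|h|^2\Big\}.$$

*Proof.* Lemma 1(d) gives $E|S|\le C|y|$, so we may assume $|h|\le1$.

**Step 1: reduction to rank one.** Put $t_i=z_{ik}+z_{il}$ and $r_i=(z_{ik}-z_{il})/t_i$. Let $\mathcal G$ be generated by all $t_i$ and all $z_{im}$ with $m\notin\{k,l\}$. The $r_i\in[-1,1]$ are independent of each other and of $\mathcal G$, with $(1+r_i)/2\sim\mathrm{Beta}(\alpha_{ik},\alpha_{il})$. Also $\ell_i=L_{ik}-L_{il}$ is a centered function of $r_i$ with bounded variance. We have exactly

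$$P_{ij}=Q_{ij}+\tfrac12t_it_jr_ir_j,\qquad Q_{ij}=\tfrac12t_it_j+\sum_{m\le p,\ m\ne k,l}z_{im}z_{jm}.$$

Define a $\mathcal G$-measurable matrix $K$, with rows $K_i$ and zero diagonal, by

$$K_{ij}=\frac{t_i^2t_j^2}{4Q_{ij}(1-Q_{ij})}.$$

The number $Q_{ij}$ is the edge probability after coordinates $k$ and $l$ have been equalized. Lemma 1(b), applied to the other $p-2$ coordinates, therefore controls both $1/Q_{ij}$ and $1/(1-Q_{ij})$. It follows that $\|K_{ij}\|_4\le Cp^{-3}$.

For large $C_0$, we get $E\|K\|_F^2\le Cn^2p^{-6}\le1/32$. Entries with disjoint index pairs are independent, so $\mathrm{Var}(\|K\|_F^2)\le Cn^3p^{-12}$. By Chebyshev's inequality,

$$P(\|K\|_F>1/4)\le Cn^3p^{-12}\le C\sqrt n\,p^{-3}.$$

It suffices to bound $E|E[S\mid Y,\mathcal G]|$. Since $S$ is independent of $\mathcal G$, the event $\|K\|_F>1/4$ contributes at most $C|y|\sqrt n\,p^{-3}$. From now on, condition on $\mathcal G$ with $\|K\|_F\le1/4$.

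**Step 2: expansion over subgraphs.** Let $\mathbb Q$ make the edges independent $\mathrm{Ber}(Q_{ij})$ variables, and put $\xi_{ij}=(Y_{ij}-Q_{ij})/\sqrt{Q_{ij}(1-Q_{ij})}$. Given $r$, the density of $Y$ with respect to $\mathbb Q$ is

$$\Lambda=\prod_{i<j}\big(1+\sqrt{K_{ij}}\,r_ir_j\xi_{ij}\big).$$

Products of distinct $\xi_{ij}$ are orthonormal under $\mathbb Q$. Hence

$$\Big(E\big[\,|E[S\mid Y,\mathcal G]|\ \big|\ \mathcal G\big]\Big)^2=\big(E_{\mathbb Q}|E_r[S\Lambda]|\big)^2\le\sum_HK^H\Big(E\Big[S\prod_jr_j^{\deg_H(j)}\Big]\Big)^2.\tag{6}$$

Here $H$ ranges over edge sets on the $n$ nodes, and $K^H=\prod_{ij\in H}K_{ij}$.

If $f$ is the density of $r_j$, then $f(r)-f(-r)$ has constant sign on $(0,1)$. Thus $|Er_j^m|\le|Er_j|=\sqrt{h_j}$ for odd $m$. Even moments are at most $1$. Also $|E\ell_ir_i^m|\le C$, and this expectation is zero for $m=0$.

Let $V(H)$ be the set of vertices of positive degree, so that $|V(H)|\le2|H|\le2^{|H|}$. Put $\widetilde K=2K$. By the Cauchy–Schwarz inequality, the right side of (6) is at most $C\sum_iy_i^2F_i$, where

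$$F_i=\sum_{H:\ i\in V(H)}\widetilde K^H\prod_{j\ne i:\ \deg_H(j)\text{ odd}}h_j.$$

**Step 3: paths and cycles.** The edges of any $H$ can be partitioned into cycles and paths so that each odd vertex is an endpoint of exactly one path, and no even vertex is an endpoint. To do this, remove cycles until a forest remains, and then repeatedly remove a path joining two leaves.

Fix such a partition for each $H$ in $F_i$, and mark one piece containing $i$. If $i$ is odd, mark the path ending at $i$. Give each piece the product of its edge weights $\widetilde K$, multiplied by $h_j$ for each endpoint $j$. For the marked piece, omit the factor $h_i$. The summand of $H$ is then the product of the weights of its pieces.

Since $\|\widetilde K\|\le\|\widetilde K\|_F\le1/2$, the total weight of all possible unmarked pieces is at most

$$\sum_{m\ge1}h^T\widetilde K^mh+\sum_{m\ge3}\mathrm{tr}\,\widetilde K^m\le|h|^2+\|\widetilde K\|_F^2\le2.$$

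Summing over all sets of unmarked pieces therefore costs a factor of at most $e^2$.

Marked paths ending at $i$ have total weight at most

$$\omega_i=\sum_{m\ge1}(\widetilde K^mh)_i\le2|\widetilde K_i||h|\le1.$$

Marked paths with $i$ in their interior have total weight at most $\omega_i^2\le\omega_i$. Marked cycles have total weight at most $\sum_{m\ge3}(\widetilde K^m)_{ii}\le|\widetilde K_i|^2$. The pieces determine $H$, so

$$F_i\le C\big(|K_i||h|+|K_i|^2\big).$$

Insert this in (6), take square roots, and average over $\mathcal G$. Jensen's inequality and $E|K_i|^2\le Cnp^{-6}$ complete the proof. ∎

**Lemma 5.** *Let $p\ge C_0n^{1/3}$ and $|b|\le4M$. Let $u,u'$ be random $n\times d$ arrays with zero row sums and entries bounded by $3M$. Suppose that $\|u_{ik}\|_8+\|u'_{ik}\|_8\le C/p$ and $\|u'_{ik}-u_{ik}\|_4\le\varepsilon/p$ for all $i,k$. Then*

$$E\,\mathrm{TV}\big(\mathbb Q_{\exp(b+u)},\mathbb Q_{\exp(b+u')}\big)\le C\varepsilon\,np^{-5/2}.$$

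*Proof.* Fix $t\in[0,1]$. Put $u^t=u+t(u'-u)$, $\alpha=e^{b+u^t}$ and $x_{ik}=\alpha_{ik}(u'_{ik}-u_{ik})$. By (1), it suffices to bound $E\mathcal N_\alpha(x)$ uniformly in $t$. We use the decomposition (2).

For a pair $k<l$, apply Lemma 4 with $y_i=x_{ik}-x_{il}$. We have $E|y|^2\le C\varepsilon^2n/p^2$. Also

$$h_i=\tanh^2\big((u^t_{ik}-u^t_{il})/2\big)\le(u^t_{ik}-u^t_{il})^2,$$

so $\big\||h|^2\big\|_2\le Cn/p^4$ and $E|h|\le C\sqrt n/p^2$. By the Cauchy–Schwarz inequality and $n\le p^3$, the expected bound in Lemma 4 is at most

$$C\frac{\varepsilon\sqrt n}{p}\Big(\frac{\sqrt n}{p^{5/2}}+\frac{\sqrt n}{p^3}+\frac n{p^4}\Big)\le C\varepsilon\,np^{-7/2}.$$

There are fewer than $p^2$ pairs, each with weight $1/p$. Together they contribute at most $C\varepsilon np^{-5/2}$.

The last sum in (2) is $S(x')$, where $x'_i=(\bar x_i,\dots,\bar x_i,x_{id})$. Thus $|x'_i|_1\le|\sum_{k\le d}x_{ik}|+2|x_{id}|$. Because the rows of $u'-u$ sum to zero,

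$$\sum_{k\le d}x_{ik}=e^b\sum_{k\le d}(e^{u^t_{ik}}-1)(u'_{ik}-u_{ik}).$$

This has $L^2$ norm at most $C\varepsilon/p$, and so does $x_{id}$. Lemma 3 now gives $E\mathcal N_\alpha(x')\le C\varepsilon np^{-5/2}$. ∎

### B.3 Lemmas for the Upper Bounds

Assume (A1), (A2) and $p\le\sqrt n$ throughout this subsection. For $i$ in group $g$, with $g'$ the other group, set

$$(\bar X^1_i,\bar X^2_i,\bar X^3_i)=\big(Z^*_{i,0},\ \bar A_g(Z_{i,0}),\ \bar A_{g'}(Z_{i,0})\big),\qquad m_i=\mathrm{softmax}\Big(\sum_{r\le3}\beta_r\bar X_i^r\Big).$$

The $m_i$ are independent, and identically distributed within each group. Let $\delta$ consist of the first $p$ coordinates of the group-$1$ mean of $m_i$ minus its group-$2$ mean. Put $\tau=d|\delta|/|\nu|$.

**Lemma 6.** *We have $|\delta-\gamma\nu/d|\le Cp^{-5/2}$ and $\tau=|\gamma|+O(1/p)$. If $|\gamma|\ge1/M$, then $\partial\tau/\partial\beta_3=-\mathrm{sign}(\gamma)+O(1/p)$.*

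*Proof.* Drop the index $i$. The argument $y$ of the softmax has $|y|_1\le3M$, so $\sum_ke^{y_k}=d+O(1)$. Hence $m_k\le C/p$ and $|m_k-1/d|\le C(|y_k|+1/p)/p$. Lemma 2 gives

$$\|m_k-1/d\|_8\le Cp^{-2}.\tag{7}$$

For $X=\bar X^r$,

$$\frac{\partial m_k}{\partial\beta_r}=m_k(X_k-m^TX)=\frac{X_k-1/d}{d}+\Big(m_k-\frac1d\Big)\Big(X_k-\frac1d\Big)-m_k\sum_l\Big(m_l-\frac1d\Big)X_l.$$

The last two terms have $L^1$ norm $O(p^{-3})$. By Lemma 2, $EX_k$ is within $Cp^{-2}$ of $\mu_{gk}$ for $r=1,2$, and of $\mu_{g'k}$ for $r=3$. Therefore, in Euclidean norm,

$$\frac{\partial\delta}{\partial\beta_r}=\frac{\partial\gamma}{\partial\beta_r}\,\frac\nu d+O(p^{-5/2}).$$

Integrate from $\beta=0$, where $\delta=0$, to get the first claim. The second follows from $|\nu|\asymp p^{-1/2}$. If $|\gamma|\ge1/M$, then $\delta/|\delta|=\mathrm{sign}(\gamma)\nu/|\nu|+O(1/p)$, and the chain rule gives the third. ∎

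**Lemma 7.** *Let $v_s=\sum_{i\in V_s}w_{s,i}Z_{i,1}$. Then $|v_s|=O_P(p^{-3/2})$ and $\nu^T(v_s-\delta)=O_P(|\nu|/(p\sqrt n))$. Moreover,*

$$v_3^Tv_4=|\delta|^2+O_P\big(p^{-3}\sqrt{p/n}\big),\qquad\widehat\Delta_1=v_3^Tv_4+O_P\big(n^{-1}p^{-1/2}\big),$$

*and $\widehat\Delta_0=|\nu|^2\big(1+O_P(\sqrt{p/n})\big)$.*

*Proof.* Write $v_s=\bar v_s+\epsilon_s$, where $\bar v_s=E[v_s\mid Z_0,Y_0]$. The conditional mean of $Z^*_{i,1}$ is $\mathrm{softmax}(\sum_r\beta_rX_i^r)$, with $X_i^r$ as in Appendix A.1. On $[-3M,3M]^d$, the Jacobian $\mathrm{diag}(m)-mm^T$ of the softmax has norm at most $C/p$. By Lemma 2, this conditional mean is within $C/(p\sqrt n)$ of $m_i$ in expected Euclidean norm. By (7) and independence, the contrast of the $m_i$ is within $Cp^{-3/2}n^{-1/2}$ of its mean in the same sense. Thus

$$E|\bar v_s-\delta|\le C/(p\sqrt n).$$

Given time $0$, the $\epsilon_s$ are independent and centered. Lemma 1(c) bounds their covariances by $C(np^2)^{-1}I_p$. Since $|\delta|\le Cp^{-3/2}$ and $p\le\sqrt n$, the first two claims follow.

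Each of $\bar v_3^T\bar v_4-|\delta|^2$, $\bar v_3^T\epsilon_4$ and $\bar v_4^T\epsilon_3$ is $O_P(p^{-5/2}n^{-1/2})$. Also $\epsilon_3^T\epsilon_4=O_P(p^{-3/2}n^{-1})$, which is no larger because $p\le\sqrt n$. This proves the estimate for $v_3^Tv_4$.

Given $Z_1$, the statistic $\widehat\Delta_1$ has mean $v_3^Tv_4$ and variance at most $\sum_{i,j}w_{3,i}^2w_{4,j}^2Z_{i,1}^TZ_{j,1}$. The expectation of this sum is at most $C/(n^2p)$.

The same argument at time $0$, with $\nu$ in place of $\bar v_s$, gives $\widehat\Delta_0-|\nu|^2=O_P(p^{-3/2}n^{-1/2}+n^{-1}p^{-1/2})$. Divide by $|\nu|^2\asymp1/p$. ∎

**Lemma 8.** *There is $c_0>0$ such that, for $p\le c_0n^{1/3}$,*

$$\widetilde\Delta_1=v_3^Tv_4+O_P\big(p^{-3}\sqrt{p/n}\big).$$

*Proof.* We use two published bounds.

- **Matrix Chernoff** [13, Theorem 1.1]. Let $\Sigma$ be a sum of independent positive semidefinite $p\times p$ matrices of norm at most $1$, with $E\Sigma\succeq\lambda I_p$. Then $P(\lambda_{\min}(\Sigma)\le\lambda/2)\le pe^{-\lambda/8}$.
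- **Adjacency concentration** [9, Theorem 5.2]. Let $Y$ have independent edges with probabilities at most $q$, where $nq\ge\log n$. Then $\|Y-EY\|\le C\sqrt{nq}$ with probability at least $1-1/n$.

Drop the time index. Let $Z^{(s)}$ collect the time-$1$ positions in $V_s$, and put $N^{rs}=Y^{rs}-Z^{(r)}Z^{(s)T}$ for $r\ne s$.

**Step 1: the estimated spaces capture the signal.** By Lemma 1(c) and the Chernoff bound, applied given time $0$, all four matrices satisfy $\sigma_{\min}(Z^{(s)})\ge\sigma:=c\sqrt n/p$ with high probability.

Put $q=1$ if $p\le n^{1/5}$, and $q=C/p$ otherwise. With high probability, all edge probabilities are at most $q$. To see this in the second case, use the twelfth moment bound for sums of independent variables. It gives $\sum_kG_{ik}^2\le Cp$ and $T_i\ge cp$, except with probability $Cp^{-6}$. A union bound over $i$ then gives $\max_i|z_i|^2\le C/p$.

In both cases $qp^4/n\le\max\{n^{-1/5},Cc_0^3\}$. For small $c_0$, we therefore have $q\le n/p^4$ and, with high probability, $\|N^{rs}\|\le C\sqrt{nq}\le\sigma^2/4$ for all $r\ne s$.

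Let $\Pi=I-U_1U_1^T$. Since $Y^{14}-N^{14}$ has rank $p$, we have $\|\Pi Y^{14}\|\le\|N^{14}\|$. Hence $\|\Pi Z^{(1)}Z^{(4)T}\|\le\sigma^2/2$, which gives $\|\Pi Z^{(1)}\|\le\sigma/2$. It follows that $B_1=U_1^TZ^{(1)}$ is invertible, with $\|B_1^{-1}\|\le2/\sigma$. The same holds for $B_2=U_2^TZ^{(2)}$.

**Step 2: an exact formula.** Condition on the positions and on $U_1,U_2$, such that these inverse bounds and the bound $q$ hold. Define

$$e=B_1^{-1}U_1^TN^{13}w_3,\qquad f=B_2^{-1}U_2^TN^{24}w_4,\qquad\Xi=B_1^{-1}U_1^TN^{12}U_2B_2^{-T}.$$

They use three distinct blocks of edges, none of which was used for $U_1$ or $U_2$. They are therefore conditionally independent and centered. The matrices $B_1,B_2$ cancel in the estimator, leaving

$$\widetilde\Delta_1=(v_4+f)^T(I_p+\Xi)^{-1}(v_3+e).$$

**Step 3: the remaining noise.** Put $\kappa^2=qp^5/n^2\le p/n$. Every edge has variance at most $q$, so for fixed vectors $x,y$,

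$$\mathrm{Cov}(e),\ \mathrm{Cov}(f)\preceq C\kappa^2p^{-3}I_p,\qquad\mathrm{Var}(x^T\Xi y)\le C\kappa^2p^{-1}|x|^2|y|^2.$$

Since $p\kappa^2\le p^2/n\to0$, we have $\|\Xi\|_F=o_P(1)$ and $|e|+|f|=o_P(p^{-3/2})$. By Lemma 7, the vectors $x=v_4+f$ and $y=v_3+e$ have norm $O_P(p^{-3/2})$. Now

$$\widetilde\Delta_1-v_3^Tv_4=v_4^Te+f^Ty-x^T(I_p+\Xi)^{-1}\Xi y.$$

The covariance bounds and independence show that the first two terms are $O_P(\kappa p^{-3})$. Since $y$ is independent of $\Xi$, we have $E[|\Xi y|^2\mid y]\le C\kappa^2|y|^2$. The last term is therefore $O_P(\kappa p^{-3})$ as well. The claim follows from $\kappa\le\sqrt{p/n}$. ∎
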